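\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newcommand\E{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\LL{{\mathbb L}}
\newcommand\F{{\mathcal F}}
\newcommand\G{{\mathcal G}}
\newcommand\HH{{\mathcal H}}
\newcommand\A{{\mathcal A}}
\newcommand\one{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On strong approximation at the Klartag--Sodin rate for randomized martingales in the non stationary setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the path of a martingale whose increments are multiplied by independent standard Gaussian weights, conditionally on these weights. Assume that the increments have conditional variance one and bounded fourth moments. Given any times $n_1<n_2<\cdots$, we couple the path with a Gaussian walk having the same weights, so that the mean error at time $n_i$, averaged over the weights, is $O((n_i-n_{i-1})^{-1/2})$. The sums are not normalized. For a single time this is the Klartag--Sodin rate $1/n$ in Wasserstein distance, and when the gaps tend to infinity the error tends to zero. The exponent is optimal, and without weights the error cannot tend to zero in general. If the increments are also conditionally subgaussian, the bound holds in every $\LL^p$, $p<\infty$, and there is a coupling whose error has an exponential moment bounded uniformly over all times. This last result allows random conditional variances, under a summability condition.
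\end{abstract}

\section{Introduction}

Let $(d_k)_{k\geq1}$ be martingale differences with respect to a filtration $(\F_k)_{k\geq0}$, such that $\E(d_k^2)=1$. No stationarity is assumed. Let $\xi=(\xi_k)_{k\geq1}$ be iid weights, independent of the filtration. Unless otherwise stated, they are standard Gaussian. By a \emph{coupling} we mean a sequence $(g_k)_{k\geq1}$ of iid standard Gaussian variables, defined on an extension of the probability space and \emph{independent of $\xi$}. Set
\[
S_n=\sum_{k=1}^n\xi_kd_k\,,\qquad G_n=\sum_{k=1}^n\xi_kg_k\,,\qquad V_n=\sum_{k=1}^n\xi_k^2\,.
\]
For almost every value of the weights, a coupling joins the conditional law of the path $(S_n)$ to the law of a Brownian motion observed at the times $V_n$. We want $S_n-G_n$ to be small. The vector $\theta=V_n^{-1/2}(\xi_1,\dots,\xi_n)$ is uniform on the sphere $S^{n-1}$, so this is also a question about the randomized sums $S_k(\theta)=\sum_{j\leq k}\theta_jd_j$ and $G_k(\theta)=\sum_{j\leq k}\theta_jg_j$, $k\leq n$.

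For independent variables with bounded fourth moments, Klartag and Sodin \cite{KS} proved that
\begin{equation}\label{KS}
\E\sup_{t\in\R}\big|\PP_{|\theta}(S_n(\theta)\leq t)-\PP(N\leq t)\big|\ll\frac1n\,,
\end{equation}
where $N$ is standard Gaussian. Equal weights only give $n^{-1/2}$. Bobkov, Chistyakov and G\"otze \cite{BCG20} obtained $(\log n)/n$ for symmetric isotropic vectors under a second order correlation condition, and Klartag \cite{K26} obtained $1/n$ for isotropic log-concave vectors. For martingales, the rate $(\log n)^2/n$ is due to Dedecker, Merlev\`ede and Peligrad \cite{DMP} in the stationary weakly dependent case. Dedecker, Merlev\`ede, Peligrad and Vishakha \cite{DMPV}, whose paper is our starting point, reached this rate for non stationary arrays with nearly deterministic conditional variances.

These results concern one sum. The classical results on paths are strong invariance principles. For martingales, the Skorokhod embedding used by Strassen \cite{St} leaves an error of order about $n^{1/4}$. Koml\'os, Major and Tusn\'ady \cite{KMT} reached $O(\log n)$ for iid variables with an exponential moment. Rates of this type were later obtained for functions of iid sequences (see \cite{BLW} and the recent \cite{Sharp}) and for geometrically ergodic Markov chains \cite{MR}. In all these statements the error bound grows with $n$. In contrast, the rate in \eqref{KS} corresponds to an error $n^{-1/2}$ for $S_n$, which is much smaller than one increment.

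In this paper we show that this accuracy can be achieved at infinitely many times by one coupling. If the conditional variances equal one and the fourth moments are bounded, then for any times $0=n_0<n_1<\cdots$ there is a coupling such that
\[
\E|S_{n_i}-G_{n_i}|\ll(n_i-n_{i-1})^{-1/2}\qquad\text{for all }i\geq1\,.
\]
Only the last gap enters the bound. Coupling the blocks one after the other would not give this, since the error made on each block would remain in all later sums. Our bounds are averaged over the weights, as in \eqref{KS}, and the coupling depends on the chosen times.

The proof is a pathwise form of Lindeberg's method. Going backwards in time, we absorb each block into the Brownian motion that follows it. This displaces the later path by an amount which decreases like the inverse of the elapsed time. The leading part of the displacement is odd in the weights of the block, so the leading parts form a martingale, and the remainders are summable. Each block is handled conditionally on its past, which is why non stationary estimates are needed even for a stationary sequence.

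Several ingredients are borrowed. The absorption step rests on the innovation theorem of filtering theory \cite{LS}. The same process, under the name of stochastic localization, was applied to the CLT in \cite{EMZ}. Bounding a transport cost by integrating a score along a heat flow goes back to \cite{OV}; see also \cite{Bo}, and \cite{FKS} for Wasserstein bounds in the martingale CLT without weights. Computing moments in the weights by means of independent copies is standard \cite{DF,BCG18}, and Lemma \ref{test} is close in spirit to the expansion used in \cite{K26}. Edgeworth corrections for randomized sums of independent variables appear in \cite{Bob}.

The paper is organized as follows. Section \ref{main} contains the results, a comparison with sums without weights, and an ARCH example. The proofs are in Section \ref{proofs}.

We write $a\ll b$ for $a\leq Cb$. The symbols $\E_k$, $\E_{|\xi}$ and $\PP_{|\theta}$ indicate conditioning on $\F_k$, $\xi$ and $\theta$. The Euclidean norm of a vector or a tensor is $\|\cdot\|_e$. The density of ${\mathcal N}(0,s)$ is $\varphi_s$, with $\varphi=\varphi_1$, and $H_j$ is the monic Hermite polynomial of degree $j$. A finite row of a triangular array can be continued by independent signs, so the results also apply to arrays.

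\section{Main results}\label{main}

Fix integers $0=n_0<n_1<\cdots$. Let $B_i=\{n_{i-1}+1,\dots,n_i\}$ and $m_i=n_i-n_{i-1}$. We use block versions of the quantities considered in \cite{DMPV}:
\[
\alpha=\sup_k\E(d_k^4)\,,\quad
\sigma^2=\sup_i\frac1{m_i}{\rm Var}\Big(\sum_{k\in B_i}d_k^2\Big)\,,\quad
\gamma_i=\sum_{k\in B_i}\|\E_{n_{i-1}}(d_k^2)-1\|_1\,.
\]

\begin{theorem}\label{T1}
Assume that $\alpha$ and $\sigma^2$ are finite. There is a coupling such that, for every $l\geq1$,
\[
\E|S_{n_l}-G_{n_l}|\ll\frac{\alpha+\sigma^2}{\sqrt{m_l}}+\sum_{i=1}^l\frac{\gamma_i}{\sqrt{n_l-n_{i-1}}}\,,
\]
with a universal constant. In particular, if $\E_{k-1}(d_k^2)=1$ for all $k$, then $\gamma_i=0$, $\sigma^2\leq\alpha$ and
\begin{equation}\label{clean}
\E|S_{n_l}-G_{n_l}|\ll\frac{\alpha}{\sqrt{n_l-n_{l-1}}}\,.
\end{equation}
\end{theorem}

\begin{remark}
With $n_i=i$, the bound \eqref{clean} gives $\sup_n\E|S_n-G_n|\ll\alpha$. At the other extreme, take $n_1=n$ and $\F_0$ trivial, so that $\gamma_1=0$. Since $V_n$ is independent of $\theta$, the mean Wasserstein distance of order one between the conditional law of $S_n(\theta)$ and ${\mathcal N}(0,1)$ is $\ll(\alpha+\sigma^2)/n$. In general, the last sum in Theorem \ref{T1} is at most $m_l^{-1/2}\sum_{k\leq n_l}\|\E_{k-1}(d_k^2)-1\|_1$, and this sum over $k$ is the coefficient used in \cite{DMPV}. We do not claim that this term is optimal.
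\end{remark}

To control many times simultaneously, we assume that, for some constant $K$,
\begin{equation}\label{subg}
\E_{k-1}\big(\exp(d_k^2/K^2)\big)\leq2\qquad\text{a.s., for all }k\geq1\,.
\end{equation}

\begin{theorem}\label{T2}
Assume \eqref{subg} and $\E_{k-1}(d_k^2)=1$ for all $k$. There is a coupling such that, for all $l\geq1$ and $p\in[2,\infty)$,
\[
\|S_{n_l}-G_{n_l}\|_p\leq\frac{C(p,K)}{\sqrt{n_l-n_{l-1}}}\,.
\]
\end{theorem}

By the Borel--Cantelli lemma, $S_{n_l}-G_{n_l}=o(l^\varepsilon m_l^{-1/2})$ almost surely for every $\varepsilon>0$. Hence $S_{n_l}-G_{n_l}\to0$ almost surely as soon as the gaps grow like a positive power of $l$. Theorem \ref{T2} also yields a Berry--Esseen bound for joint laws, in which the number of observation times costs at most a factor $n^\varepsilon$.

\begin{corollary}\label{C}
Under the assumptions of Theorem \ref{T2}, let $n=rm$ with integers $r,m\geq1$, and let $\theta$ be uniform on $S^{n-1}$. For every $\varepsilon>0$,
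\[
\E\sup_{x\in\R^r}\Big|\PP_{|\theta}\Big(\bigcap_{i\leq r}\{S_{im}(\theta)\leq x_i\}\Big)-\PP_{|\theta}\Big(\bigcap_{i\leq r}\{G_{im}(\theta)\leq x_i\}\Big)\Big|\leq C(\varepsilon,K)\frac{n^\varepsilon}m\,.
\]
\end{corollary}

When all times are observed, we can allow other weights and random conditional variances, and we obtain exponential tails. Let
\[
\delta_j=\sup_{k\geq0}\|\E_k(d_{k+j}^2)-1\|_\infty\,.
\]

\begin{theorem}\label{T3}
Assume \eqref{subg} and $\sum_{j\geq1}\delta_j\leq K$. Let the weights be iid and symmetric, with $\E(\xi_1^2)=1$ and $\E\exp(\xi_1^2/K^2)\leq2$. There are a coupling and a constant $c=c(K)>0$ such that
\[
\sup_{n\geq1}\E\exp\big(c|S_n-G_n|\big)\leq2\,.
\]
\end{theorem}

A union bound gives the Koml\'os--Major--Tusn\'ady type inequality
\[
\PP\Big(c\max_{k\leq n}|S_k-G_k|>\log n+x\Big)\leq2e^{-x}\,,
\]
and $S_n-G_n=O(\log n)$ almost surely. Random signs are admissible weights here.

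\subsection{Optimality, and comparison with sums without weights}

The next proposition shows that the rates $m^{-1/2}$ (for gaps equal to $m$) and $\log n$ cannot be improved. It also shows that the three theorems fail without weights, already in the iid case. The first assertion of (b) is a classical consequence of the Edgeworth expansion.

\begin{proposition}\label{low}
Consider any coupling, and let $R_n=S_n-G_n$.
\begin{enumerate}
\item[(a)] If the $d_k$ are independent symmetric signs and the weights are Gaussian, then $\E|R_{n+m}-R_n|\geq1/(20\sqrt m)$ for all $n\geq0$ and $m\geq1$, and $\limsup|R_n|/\log n>0$ a.s.
\item[(b)] If $\xi_k=1$ for all $k$, and the $d_k$ are iid and bounded with $\E(d_1^3)\neq0$, then $\liminf\E|R_n|>0$ and $\liminf(\log n)^{-1/2}\max_{k\leq n}\|R_k\|_2>0$.
\end{enumerate}
\end{proposition}

\subsection{Example}

We take up the non stationary ARCH model of \cite{DMPV}, with general innovations. Let $(\varepsilon_k)$ be independent, centered, uniformly bounded and of variance one, and let $(\F_k)$ be their natural filtration. Let $c_\ell>0$ with $\sum\ell c_\ell<\infty$. Put $d_k=\eta_{k-1}\varepsilon_k$, where $\eta_0=1$ and
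\[
\eta_k^2=(c_1+\dots+c_k)^{-1}\sum_{\ell=1}^kc_\ell\,\varepsilon^2_{k+1-\ell}\,.
\]
The $d_k$ are uniformly bounded and, for $k,j\geq1$,
\[
\E_k(d^2_{k+j})-1=(c_1+\dots+c_{k+j-1})^{-1}\sum_{\ell=j}^{k+j-1}c_\ell(\varepsilon^2_{k+j-\ell}-1)\,.
\]
Hence $\delta_j\ll\sum_{\ell\geq j}c_\ell$ is summable, and Theorem \ref{T3} applies. Moreover $\gamma_i\leq\sum_j\delta_j$ and $|{\rm Cov}(d_k^2,d^2_{k+j})|\leq\delta_j$. For $n_i=\lfloor i^b\rfloor$ with $b>2$, Theorem \ref{T1} therefore gives $\E|S_{n_l}-G_{n_l}|\ll l^{1-b/2}\to0$.

\section{Proofs}\label{proofs}

We shall use Rio's inequality \cite{Rio}: for martingale differences $(M_i)$ and $p\geq2$,
\begin{equation}\label{rio}
\Big\|\sum_iM_i\Big\|_p^2\leq(p-1)\sum_i\|M_i\|_p^2\,.
\end{equation}

\subsection{A preliminary result}

Let $X$ be a centered variable in $\LL^2$, let $W$ be an independent standard Brownian motion, and let $v>0$. Let $p_s$ be the density of $Y_s=X+W_s$. For $s>0$ and $t\geq0$, define
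\[
\rho_s(y)=\frac{p_s'(y)}{p_s(y)}+\frac y{v+s}\,,\qquad
D(t)=\int_t^\infty\frac{v+t}{v+s}\,\rho_s(Y_s)\,ds\,,\qquad \bar Y_t=Y_t-D(t)\,.
\]
In the degenerate case $v=0$, $X=0$, we set $D=0$.

\begin{lemma}\label{step}
The process $(\bar Y_t)_{t\geq0}$ has the law of $(W_{v+t})_{t\geq0}$. Moreover, for $p\geq1$,
\begin{equation}\label{triv}
\|\rho_s(Y_s)\|_p\leq\frac{\|X\|_p+v\sqrt{p/s}}{v+s}\,,\qquad\|D(t)\|_p\leq\|X\|_p+\pi\sqrt{pv}\,.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Since $p_s'(y)/p_s(y)=-\E(W_s|Y_s=y)/s$, we have
\begin{equation}\label{tw}
s\rho_s(y)=\E(X|Y_s=y)-\frac{vy}{v+s}\,,\qquad\rho_s(Y_s)=\frac{\E(X-vW_s/s\,|\,Y_s)}{v+s}\,.
\end{equation}
This gives \eqref{triv}, and shows that $D$ is well defined and continuous on $[0,\infty)$.

By time inversion, $Z_u=uY_{1/u}$ is the sum of $uX$ and an independent Brownian motion. Let $\mu_u=\E(X|Z_w,w\leq u)=\E(X|Y_{1/u})$. The innovation process $\tilde Z_u=Z_u-\int_0^u\mu_wdw$ is a continuous martingale in the filtration of $Z$, with bracket $u$. It is therefore a Brownian motion. Now
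\[
d\Big(\frac{Z_u}{1+vu}\Big)=\frac{d\tilde Z_u}{1+vu}+\Big(\mu_u-\frac{vZ_u}{1+vu}\Big)\frac{du}{1+vu}\,.
\]
Integrate over $[0,1/t]$, put $u=1/s$ in the last term and use \eqref{tw}. We get
\[
\bar Y_t=(v+t)\int_0^{1/t}\frac{d\tilde Z_u}{1+vu}\,.
\]
This is a centered Gaussian process with covariance $v+\min(t,t')$. $\square$

\medskip

We shall repeatedly use that $(v+t)/(v+s)\leq1$ in the definition of $D$. Note also that replacing $(X,W_s,v)$ by $(bX,bW_{s/b^2},b^2v)$, with $b>0$, replaces $D(t)$ by $bD(t/b^2)$.

\subsection{Construction of the coupling}\label{constr}

It suffices to construct, for each $r$, a coupling which satisfies the required bounds at $n_1,\dots,n_r$, with constants independent of $r$. Indeed, the corresponding laws of $(\xi,d,g)$ are tight, and the laws of $(\xi,d)$ and $(\xi,g)$ do not depend on $r$. Any limit point satisfies all the bounds by lower semicontinuity. We then draw $g$ from its conditional law given $(\xi,d)$.

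Let $\A=\sigma(|\xi_k|,k\geq1)$. For $0\leq i\leq r$, let $u_i$ be $\F_{n_i}\vee\A$-measurable and let $w_i\geq|u_i|$ be $\A$-measurable. These variables serve only for Theorem \ref{T3}; \emph{for Theorems \ref{T1} and \ref{T2} we take $u_i=w_i=0$}. Set
\[
T_i=V_{n_i}+w_i\,,\qquad v_i=V_{n_i}-V_{n_{i-1}}+w_i+u_{i-1}\,.
\]
Take a Brownian motion $W^r$ and standard Brownian bridges $\beta_1,\dots,\beta_r$, independent of each other and of everything else. Let $\G_i=\F_{n_i}\vee\sigma(\xi,\beta_1,\dots,\beta_i)$.

We define by backward induction a Brownian motion $W^i$ independent of $\G_i$. Given $W^i$, put
\[
Y^i_s=S_{n_i}-S_{n_{i-1}}+W^i(w_i+u_i+s)\,,\qquad X_i=Y_0^i\,.
\]
Then $Y^i-X_i$ is a Brownian motion independent of $\G_i\vee\sigma(X_i)$. In our applications $v_i\geq0$, and $X_i=0$ on $\{v_i=0\}$. Apply Lemma \ref{step} conditionally on $\G_{i-1}$, with $X=X_i$ and $v=v_i$. This produces $D_i$ and $\bar Y^i$. Define
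\[
W^{i-1}(v_i+s)=\bar Y^i_s\quad(s\geq0)\,,\qquad W^{i-1}(sv_i)=s\bar Y_0^i+\sqrt{v_i}\,\beta_i(s)\quad(0\leq s\leq1)\,.
\]
Conditionally on $\G_{i-1}$, this is a Brownian motion, which completes the induction.

Since $W^0$ is independent of $\xi$, the variables $g_k=(W^0(V_k)-W^0(V_{k-1}))/\xi_k$ form a coupling, with $G_n=W^0(V_n)$. (If $\xi_k=0$, take for $g_k$ a new independent Gaussian variable.) For $t\geq T_i$, the construction gives
\[
S_{n_i}+W^i(t-V_{n_i}+u_i)=S_{n_{i-1}}+W^{i-1}(t-V_{n_{i-1}}+u_{i-1})+D_i(t-T_i)\,.
\]
Hence, for $t\geq\max_{1\leq i\leq l}T_i$,
\begin{equation}\label{tele}
S_{n_l}+W^l(t-V_{n_l}+u_l)-W^0(t+u_0)=\sum_{i=1}^lD_i(t-T_i)\,.
\end{equation}
The next lemma provides the cancellation in this sum. Let
\[
\HH_i=\F_{n_i}\vee\A\vee\sigma(\xi_1,\dots,\xi_{n_i},\beta_1,\dots,\beta_i,W^i)\,,\qquad\kappa_i=\E(X_i^3|\G_{i-1})\,.
\]
Note that $v_i$ and $\bar Y^i$ are $\HH_{i-1}$-measurable.

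\begin{lemma}\label{mart}
$(\HH_i)$ is a filtration. If each $\Psi_i$ is $\HH_{i-1}$-measurable and $\kappa_i\Psi_i$ is integrable, then the $\kappa_i\Psi_i$ are martingale differences for $(\HH_i)$.
\end{lemma}

\noindent{\bf Proof.} The conditional law of $X_i$ given $\G_{i-1}$ is measurable with respect to $\F_{n_{i-1}}\vee\A\vee\sigma(\xi_k,k\in B_i)$. So $\kappa_i$ and $W^{i-1}$ are $\HH_i$-measurable, and $\HH_{i-1}\subset\HH_i$. Since $W^{i-1}$ is independent of $\G_{i-1}$, which contains $\sigma(\xi)$, the conditional law of $(\xi_k)_{k\in B_i}$ given $\HH_{i-1}$ is its conditional law given $\A$. It is thus symmetric. Changing this vector into its opposite reflects the conditional law of $X_i$, and so changes $\kappa_i$ into $-\kappa_i$. $\square$

\subsection{Estimates for one block under fourth moments}\label{block}

In this subsection the constants are universal, $\xi$ is a standard Gaussian vector of $\R^m$, and $d=(d_1,\dots,d_m)$ is an independent vector of martingale differences in $\LL^4$ \emph{with arbitrary variances}. Set
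\[
\alpha_*=\frac1m\sum_k\E(d_k^4)\,,\quad\sigma_*^2=\frac1m\E\big(\|d\|_e^2-m\big)^2\,,\quad\gamma_*=\sum_k|\E(d_k^2)-1|\,,
\]
and $A=1+\alpha_*+\sigma_*^2$, $L=A+\gamma_*$. Let
\[
x=d/\sqrt m\,,\qquad X=\langle\xi,x\rangle\,,\qquad v=\|\xi\|_e^2/m\,,\qquad\kappa=\E_{|\xi}(X^3)\,.
\]
For a continuous function $h$ with $h(z)=O(z^4)$ at infinity, write
\[
\Delta(h)=\E_{|\xi}h(X)-\int h\varphi_v\,,\qquad\|h\|_*^2=\int h^2\varphi_2\,.
\]

\begin{lemma}\label{test}
We have $\|\kappa\|_4^2\ll A(1+\gamma_*)/m^2$. There is a nonrandom positive measure $\nu$, with $\int(1+z^4)\nu(dz)\ll L/m$, such that for every $h$ as above
\[
\E|\Delta(h)|\ll\frac Lm\|h\|_*+\int|h|\,d\nu\,.
\]
\end{lemma}

\noindent{\bf Proof.} Let $a=\|x\|_e^2-1$, so that $|\E a|\leq\gamma_*/m$ and $\E(a^2)=\sigma_*^2/m$. Primes denote independent copies. The products $d_kd_k'$ are martingale differences, so \eqref{rio} gives
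\begin{equation}\label{over}
\|\langle x,x'\rangle\|_4^2\leq3\alpha_*/m\,.
\end{equation}
By Bessel's inequality, $\sum_k(\E(\zeta d_k))^2\leq(1+\gamma_*)\E(\zeta^2)$ for every $\zeta\in\LL^2$. Also $\E(d_jd_kd_\ell)=0$ unless the largest index is repeated. Taking $\zeta=d_\ell^2$ for the third moments, we get
\begin{equation}\label{ten1}
\E x=0\,,\qquad\Big\|\E x^{\otimes2}-\frac{\rm Id}m\Big\|_e\leq\frac{\gamma_*}m\,,\qquad\|\E x^{\otimes3}\|_e^2\leq\frac{3(1+\gamma_*)\alpha_*}{m^2}\,.
\end{equation}
In the same way, $\|\E(\zeta x)\|_e^2\leq(1+\gamma_*)\sigma_*^2/m^2$ if $|\zeta|\leq|a|$. Next, we have $\|\E(\zeta x^{\otimes j})\|_e^2=\E(\zeta\zeta'\langle x,x'\rangle^j)$. By H\"older's inequality, this is at most $\|\zeta\|_2^2\|\langle x,x'\rangle\|_4^2$ for $j=2$, and $\|\zeta\|_4^2\|\langle x,x'\rangle\|_4^3$ for $j=3$. Consequently,
\begin{equation}\label{ten2}
\|\E(\zeta x^{\otimes j})\|_e\ll L/m\quad\text{for }j=1,2,3\,,\qquad\text{if }|\zeta|\leq\min(|a|,1)\,.
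\end{equation}

Let $I_j$ be the linear map from symmetric tensors of order $j$ to the $j$-th Wiener chaos of $\xi$, defined by $I_j(y^{\otimes j})=\|y\|_e^jH_j(\langle\xi,y\rangle/\|y\|_e)$. It satisfies $\|I_j(T)\|_2^2=j!\|T\|_e^2$. We have $\kappa=I_3(\E x^{\otimes3})+3I_1(\E(ax))$. The $\LL^4$ and $\LL^2$ norms of a Gaussian polynomial of degree three are comparable, so the bound on $\kappa$ follows.

For fixed $x$ with $|a|\leq1/2$, the Hermite expansion of $h$ reads
\[
h(\langle\xi,x\rangle)=\sum_{j\geq0}\frac{q_j(a)}{j!}I_j(x^{\otimes j})\,,\qquad q_j(a)=(-1)^j\int h\,\varphi_{1+a}^{(j)}\,,
\]
and $\sum_jq_j(a)^2\|x\|_e^{2j}/j!=\int h^2\varphi_{1+a}\leq2\|h\|_*^2$. Set $q_j(a)=0$ for $|a|>1/2$. Then
\[
F:=\E_{|\xi}\big(h(X)\one_{|a|\leq1/2}\big)=\sum_{j\geq0}\frac1{j!}I_j\big(\E(q_j(a)x^{\otimes j})\big)\,.
\]
For $j\geq4$ and $|a|,|a'|\leq1/2$, we have $|\langle x,x'\rangle|^j\leq16\langle x,x'\rangle^4\|x\|_e^j\|x'\|_e^j$. By the Cauchy--Schwarz inequality in $j$ and \eqref{over}, the part of $F$ of degree at least four has squared norm
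\[
\sum_{j\geq4}\frac1{j!}\E\big(q_j(a)q_j(a')\langle x,x'\rangle^j\big)\leq32\|h\|_*^2\,\E\langle x,x'\rangle^4\ll\|h\|_*^2\frac{L^2}{m^2}\,.
\]
For $j\leq3$, the function $q_j$ and its first two derivatives are $O(\|h\|_*)$ on $[-1/2,1/2]$, again by the Cauchy--Schwarz inequality. Hence, for all $a$,
\[
|q_j(a)-q_j(0)|\ll\|h\|_*\min(|a|,1)\,,\qquad\Big|q_0(a)-q_0(0)-a\frac{dq_0}{da}(0)\Big|\ll\|h\|_*a^2\,.
\]
With \eqref{ten1} and \eqref{ten2}, we conclude that
\[
\big\|F-q_0(0)-q_2(0)(v-1)/2\big\|_2\ll\|h\|_*L/m\,.
\]
The omitted part $\E_{|\xi}h(X)-F$ has $\LL^1$ norm at most $\int|h|d\nu_1$, where $\nu_1=\PP(X\in\cdot\,,|a|>1/2)$. Moreover
\[
\int(1+z^4)\nu_1(dz)=\E\big((1+3\|x\|_e^4)\one_{|a|>1/2}\big)\ll\E(a^2)\leq L/m\,.
\]
All of this applies when $d$ is standard Gaussian. In that case $L=6$, and the conditional law of $X$ is ${\mathcal N}(0,v)$. Subtracting the two estimates proves the lemma. $\square$

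\medskip

Now apply Lemma \ref{step} to $X$ and $v$, conditionally on $\xi$. Let
\begin{equation}\label{psi}
\psi_s(y)=\frac{y^2-s}{2s^3}\,,\qquad M(t)=\one_{\gamma_*\leq1}\,\kappa\int_{\max(t,1)}^\infty\frac{v+t}{v+s}\,\psi_s(\bar Y_s)\,ds\,.
\end{equation}

\begin{lemma}\label{L1}
For every $t\geq0$,
\[
\|M(t)\|_2^2\ll\frac A{m^2(1+t)^2}\,,\qquad\|D(t)-M(t)\|_1\ll\frac L{m(1+t)^{3/2}}+\frac{\gamma_*}{m(1+t)^{1/2}}\,.
\]
\end{lemma}

\noindent{\bf Proof.} Given $\xi$, the $\LL^2$ norm of $\psi_s(\bar Y_s)$ is $O((1+v)s^{-2})$ for $s\geq1$. The first bound thus follows from the estimate of $\|\kappa\|_4$. For the second one, let $e_s=p_s-\varphi_{v+s}$. Then
\[
e_s(y)=\Delta(\varphi_s(y-\cdot))\,,\qquad\rho_s(y)p_s(y)=e_s'(y)+\frac y{v+s}e_s(y)\,.
\]

\emph{The case $s\leq1$.} We have $(\varphi_s')^2\ll s^{-3/2}\varphi_s$ and $\varphi_s^2\ll s^{-1/2}\varphi_s$. So both $h_y=\varphi_s'(y-\cdot)$ and $h_y=y\varphi_s(y-\cdot)$ satisfy
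\[
\|h_y\|_*^2\ll s^{-3/2}(1+y^2)\varphi_{2+s}(y)\,,\qquad\int|h_y(z)|dy\ll s^{-1/2}+|z|\,.
\]
Integrating the bound of Lemma \ref{test} in $y$ gives $\E(|\rho_s(Y_s)|\one_{v\geq1/2})\ll s^{-3/4}L/m$. Next, $\E_{|\xi}(X^2)\leq(1+\gamma_*)v$, so \eqref{triv} gives $\E_{|\xi}|\rho_s(Y_s)|\leq2\sqrt{(1+\gamma_*)/s}$. Since $\PP(v<1/2)\leq8/m$, we obtain
\begin{equation}\label{small}
\E|\rho_s(Y_s)|\ll s^{-3/4}L/m\,.
\end{equation}

\emph{The case $s\geq1$.} Let $k_0(u,b)$ and $k_1(u,b)$ be the remainders in the Taylor expansions of order three, at $b=0$, of $\varphi(u-b)$ and $\varphi'(u-b)$. Treating $|b|\leq1$ and $|b|>1$ separately, we see that $\int(1+|u|)^4k_j(u,b)^2du\ll b^8$. By the Cauchy--Schwarz inequality in $u$,
\[
\int(1+|u|)\,|k_j(u,z/\sqrt s)|\,du\ll\frac{z^4}{s^2}\,,\qquad\int(1+|u|)\,\|k_j(u,\cdot/\sqrt s)\|_*\,du\ll\frac1{s^2}\,.
\]
Let $\tau=\E_{|\xi}(X^2)-v$, so that $\E|\tau|\leq\gamma_*/m$. The last display and Lemma \ref{test} give
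\[
e_s=\frac\tau2\varphi_s''-\frac\kappa6\varphi_s'''+\tilde e_s\,,\qquad\E\int\Big(|\tilde e_s'(y)|+\frac{|y|}s|\tilde e_s(y)|\Big)dy\ll\frac Lms^{-5/2}\,.
\]
Now $(\partial_y+y/s)\varphi_s'''=-6\psi_s\varphi_s$, $0\leq1/s-1/(v+s)\leq v/s^2$, and $\E(|\kappa|(1+v))\ll L/m$. Therefore
\[
\E\int|\rho_sp_s-\kappa\psi_s\varphi_s|\,dy\ll b(s):=\frac Lms^{-5/2}+\frac{\gamma_*}ms^{-3/2}\,.
\]
If $\gamma_*>1$, then $\E|\kappa|\int|\psi_s|\varphi_s\ll\sqrt{A\gamma_*}\,s^{-2}/m\leq b(s)$.

If $\gamma_*\leq1$, then $\E_{|\xi}(X^2)\leq2v$. Since $\int(1+u^2)|\varphi(u-z)-\varphi(u)+z\varphi'(u)|du\ll z^2$ and $\E_{|\xi}X=0$, we have $\int|\psi_s||p_s-\varphi_s|\ll vs^{-3}$. By \eqref{triv}, we also have
\[
\E_{|\xi}|\psi_s(Y_s)-\psi_s(\bar Y_s)|=\frac{\E_{|\xi}|D(s)(Y_s+\bar Y_s)|}{2s^3}\ll(1+v)s^{-5/2}\,.
\]
So, in both cases, $\E|\rho_s(Y_s)-\one_{\gamma_*\leq1}\kappa\psi_s(\bar Y_s)|\ll b(s)$. Integrating this bound and \eqref{small} over $s\geq t$ ends the proof. $\square$

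\subsection{End of the proof of Theorem \ref{T1}}\label{end}

With $u_i=w_i=0$ and $t=V_{n_l}$, identity \eqref{tele} becomes
\begin{equation}\label{tele2}
S_{n_l}-G_{n_l}=\sum_{i=1}^lD_i(t_i)\,,\qquad t_i=V_{n_l}-V_{n_i}\,.
\end{equation}
Apply Lemma \ref{L1} to the conditional law of $(d_k)_{k\in B_i}$ given $\F_{n_{i-1}}$. The quantities $A$ and $\gamma_*$ are now random, with $\E A\leq2(\alpha+\sigma^2)$ and $\E\gamma_*=\gamma_i$, and the bounds of the lemma are linear in them. By scaling, $D_i(t)=\sqrt{m_i}D(t/m_i)$. Setting $M_i(t)=\sqrt{m_i}M(t/m_i)$, we obtain for nonrandom $t\geq0$
\[
\|M_i(t)\|_2^2\ll\frac{(\alpha+\sigma^2)m_i}{(m_i+t)^2}\,,\qquad\|D_i(t)-M_i(t)\|_1\ll\frac{(\alpha+\sigma^2)m_i}{(m_i+t)^{3/2}}+\frac{\gamma_i}{(m_i+t)^{1/2}}\,.
\]
The processes $D_i$ and $M_i$ are determined by $\F_{n_i}$, $(\xi_k)_{k\in B_i}$ and $W^i$. They are thus independent of $t_i$, which is a chi-square variable with $n_l-n_i$ degrees of freedom. Recall that $\PP(t_i<(n_l-n_i)/2)\leq e^{-(n_l-n_i)/16}$. With $N_i=n_l-n_{i-1}$, we get for each fixed $b>0$
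\begin{equation}\label{sums}
\E(m_i+t_i)^{-b}\ll N_i^{-b}\,,\qquad\sum_{i=1}^l\frac{m_i}{N_i^{1+b}}\leq\frac1{m_l^b}+\int_{m_l}^\infty\frac{dy}{y^{1+b}}\ll m_l^{-b}\,.
\end{equation}
By Lemma \ref{mart}, the $M_i(t_i)$ are martingale differences. Hence \eqref{sums} gives
\[
\Big\|\sum_{i\leq l}M_i(t_i)\Big\|_2^2\ll\frac{\alpha+\sigma^2}{m_l}\,,\qquad\sum_{i\leq l}\|D_i(t_i)-M_i(t_i)\|_1\ll\frac{\alpha+\sigma^2}{\sqrt{m_l}}+\sum_{i\leq l}\frac{\gamma_i}{\sqrt{N_i}}\,.
\]
Since $\alpha\geq1$, the theorem follows from \eqref{tele2}. $\square$

\subsection{Proof of Theorem \ref{T2}}

Here the constants depend on $K$ and on the exponents $p,q,J,Q$. As before, we first consider one block $d=(d_1,\dots,d_m)$, satisfying the assumptions of the theorem. Let $\theta=\xi/\|\xi\|_e\in S^{m-1}$ and
\[
U=\langle\theta,d\rangle\,,\qquad c_j=\E_{|\theta}H_j(U)\,,\qquad f(\tau)=\E_{|\theta}e^{{\rm i}\tau U}=e^{-\tau^2/2}\sum_{j\geq0}c_j\frac{({\rm i}\tau)^j}{j!}\,.
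\]
By \eqref{subg}, $U$ is subgaussian uniformly in $\theta$. We have $c_1=c_2=0$ and $c_3=\E_{|\theta}(U^3)=\sum_k\theta_k^3\E(d_k^3)$. By the symmetry of $\theta$ and \eqref{rio}, $\|c_3\|_q\ll1/m$.

\begin{lemma}\label{coef}
For each even $q\geq2$, there are $b,c>0$ such that, uniformly in $j\geq1$ and $\tau\in\R$,
\[
\|c_j\|_q\ll j!\,(bm^{1/4})^{-j}\,,\qquad\|f(\tau)\|_q\ll e^{-c\min(\tau^2,m)}\,.
\]
\end{lemma}

\noindent{\bf Proof.} For complex $z$, let
\[
F(z)=\E_{|\xi}\exp\big(z\langle\xi,d\rangle-z^2\|\xi\|_e^2/2\big)=\sum_jc_j\frac{(z\|\xi\|_e)^j}{j!}\,.
\]
Take independent copies $d^1,\dots,d^q$ of $d$. Let half of $z_1,\dots,z_q$ equal $z$ and the other half $\bar z$. Put $\lambda_k=\sum_iz_id_k^i$ and $\zeta=\sum_iz_i^2\in\R$. For $|z|\leq b$, with $b$ small, integrating first in $\xi$ gives
\[
\E|F(z)|^q\leq\E\prod_{k=1}^m\frac1{\sqrt{1+\zeta}}\exp\Big(\frac{{\rm Re}(\lambda_k^2)}{2(1+\zeta)}\Big)\,.
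\]
Given the past of all the copies, $\lambda_k^2$ has mean $\zeta$. By \eqref{subg}, the conditional mean of the $k$-th factor is thus $(1-\zeta/2)(1+\zeta/2)+O(|z|^4)=1+O(|z|^4)$. Hence $\|F(z)\|_q\ll1$ for $|z|=bm^{-1/4}$. The first bound now follows from Cauchy's formula, because $\|\xi\|_e$ is independent of $\theta$ and $\E\|\xi\|_e^{jq}\geq m^{jq/2}$.

For the second bound, we use the estimate $|\E e^{{\rm i}t\sqrt m\theta_1}|\ll e^{-t^2/2}+e^{-m/12}$, valid for all real $t$ (see \cite[Section 3]{BCG18}). It gives
\[
\E|f(\tau)|^2\ll\E\exp\big(-\tau^2\|d^1-d^2\|_e^2/(2m)\big)+e^{-m/12}\,.
\]
For small $u>0$, the conditional mean of $\exp(-u(d^1_k-d^2_k)^2)$ given the past is at most $1-2u+O(u^2)\leq e^{-u}$. We conclude by monotonicity in $u$ and the bound $|f|\leq1$. $\square$

\medskip

Apply Lemma \ref{step} to $X=U$ and $v=1$, conditionally on $\theta$, and let now
\[
M(t)=c_3\int_t^\infty\frac{1+t}{1+s}\cdot\frac{\bar Y_s^2-1-s}{2(1+s)^3}\,ds\,.
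\]

\begin{lemma}\label{Lp}
For $t\geq0$, we have $\|M(t)\|_p\ll m^{-1}(1+t)^{-1}$ and $\|D(t)-M(t)\|_p\ll m^{-1}(1+t)^{-3/2}$.
\end{lemma}

\noindent{\bf Proof.} The first bound follows from the bound on $c_3$. By \eqref{triv}, the values $s\leq m^{-2}$ contribute $O(1/m)$ to the second one, and they occur only if $t\leq1$. So fix $s\geq m^{-2}$, and put
\[
\lambda=(1+s)^{-1/2}\,,\qquad\delta=\lambda m^{-1/4}\,,\qquad Z=\lambda Y_s\,.
\]
Given $\theta$, the characteristic function of $Z$ is $f(\lambda\tau)e^{-(1-\lambda^2)\tau^2/2}$. For an integer $J\geq4$, write its density as $\varphi(1+P)+e$, where $P=\sum_{j=3}^{J-1}c_j\lambda^jH_j/j!$. We claim that, for all $J$ and $q$,
\begin{equation}\label{edge}
\|\eta\|_q\ll\delta^J\,,\qquad\text{where }\eta=\sup(|e|+|e'|)\,.
\end{equation}
By Fourier inversion, $\eta\leq\int(1+|\tau|)|\hat e(\tau)|d\tau$. If $|\tau|\leq b/(2\delta)$, Lemma \ref{coef} gives $\|\hat e(\tau)\|_q\ll(\delta|\tau|)^Je^{-\tau^2/2}$. Let $|\tau|>b/(2\delta)$. The Fourier transform of $\varphi(1+P)$ has $\LL^q$ norm $O(e^{-\tau^2/4})$. So does the characteristic function of $Z$ if $s\geq1$. If $m^{-2}\leq s\leq1$, the latter has norm $O(e^{-c\sqrt m}e^{-\tau^2/(4m^2)})$ by Lemma \ref{coef}, while $\delta\geq m^{-1/4}/2$. Integrating these bounds proves \eqref{edge}.

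By the definition of $\rho_s$,
\[
\frac{\rho_s(Y_s)}\lambda=\frac{\varphi(Z)P'(Z)+e'(Z)+Ze(Z)}{\varphi(Z)(1+P(Z))+e(Z)}\,.
\]
The variable $Z$ is subgaussian, uniformly in $s$ and $m$. So, by Lemma \ref{coef} and H\"older's inequality, for every $q$,
\[
\|P(Z)\|_q+\|P'(Z)\|_q\ll\delta^3\,,\qquad\|P'(Z)-c_3\lambda^3H_2(Z)/2\|_q\ll\delta^4\,.
\]
Let $\Gamma=\{\varphi(Z)\geq\delta^Q,\ |P(Z)|\leq1/4,\ \eta\leq\delta^Q/4\}$. Then $\PP(\Gamma^c)\ll\delta^{c'Q}+\delta^{3q}+\delta^{J-Q}$, with $c'>0$ depending only on $K$. Choose $Q$, $q$ and $J\geq Q+4$ so that $\PP(\Gamma^c)\ll\delta^{16p}$. On $\Gamma$,
\[
\Big|\frac{\rho_s(Y_s)}\lambda-P'(Z)\Big|\leq2|P(Z)P'(Z)|+2\eta\delta^{-Q}\big(1+|Z|+|P'(Z)|\big)\,,
\]
and the right side has $\LL^p$ norm $O(\delta^4)$. By \eqref{triv}, the left side has $\LL^{2p}$ norm $O(m)=O(\delta^{-4})$. The contribution of $\Gamma^c$ is thus $O(\delta^4)$ as well, by the Cauchy--Schwarz inequality. We have shown that
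\[
\big\|\rho_s(Y_s)-c_3\lambda^4H_2(\lambda Y_s)/2\big\|_p\ll\lambda\delta^4=m^{-1}(1+s)^{-5/2}\,.
\]
Replacing $Y_s$ by $\bar Y_s$ inside $H_2$ costs at most $\lambda^6\|c_3D(s)(Y_s+\bar Y_s)\|_p\ll\lambda^5/m$, by \eqref{triv}. It remains to integrate in $s$. $\square$

\medskip

We apply Lemma \ref{Lp} to the block $B_i$, conditionally on $\F_{n_{i-1}}$. Here $X_i=\sqrt{v_i}\,U$, and $v_i$ is independent of $\theta$. Thus $D_i(t)=\sqrt{v_i}D(t/v_i)$, and we set $M_i(t)=\sqrt{v_i}M(t/v_i)$. Since $v_i/(v_i+t)\leq(m_i+v_i)/(m_i+t)$ and $\|v_i\|_q\ll m_i$, we obtain
\[
\|M_i(t)\|_p^2\ll\frac{m_i}{(m_i+t)^2}\,,\qquad\|D_i(t)-M_i(t)\|_p\ll\frac{m_i}{(m_i+t)^{3/2}}\,.
\]
By independence and \eqref{sums}, these bounds hold at $t=t_i$, with $N_i$ in place of $m_i+t$. Lemma \ref{mart}, \eqref{rio} and \eqref{tele2} then give
\[
\|S_{n_l}-G_{n_l}\|_p\ll\Big(\sum_{i\leq l}\frac{m_i}{N_i^2}\Big)^{1/2}+\sum_{i\leq l}\frac{m_i}{N_i^{3/2}}\ll m_l^{-1/2}\,.\quad\square
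\]

\subsection{Proof of Theorem \ref{T3}}

In this subsection the constants depend only on $K$, and not on $p$.

\begin{lemma}\label{sg}
In the setting of Lemma \ref{step}, assume that $v=\E(X^2)$ and $\E\exp(X^2/a)\leq2$. With $\kappa=\E(X^3)$ and $\psi_s$ as in \eqref{psi}, let $M(t)=\kappa\int_t^\infty\frac{v+t}{v+s}\psi_s(\bar Y_s)ds$. Then, for $t\geq a$ and $p\geq2$,
\[
\|D(t)\|_p\ll a\sqrt{p/t}\,,\qquad\|M(t)\|_p\ll a^{3/2}p/t\,,\qquad\|D(t)-M(t)\|_p\ll a^2(p/t)^{3/2}\,.
\]
\end{lemma}

\noindent{\bf Proof.} By scaling, we may take $a=1$. Let $s\geq1$, $h=y/s$ and $\epsilon=|h|+s^{-1/2}$. We have
\[
\mu:=\E(X|Y_s=y)=\frac{\E(Xe^{hX-X^2/(2s)})}{\E(e^{hX-X^2/(2s)})}\,,
\]
and the denominator is at least $e^{-1/2}$ by Jensen's inequality. If $|h|\leq1$, Taylor's formula shows that the numerator is $vh+\kappa(h^2-1/s)/2+O(\epsilon^3)$ and the denominator is $1+O(\epsilon^2)$. If $|h|>1$, Jensen's inequality gives
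\[
e^{\mu^2/2}\leq e^{1/2}\E e^{hX+X^2/2}\leq2e^{(1+h^2)/2}\,,
\]
so that $|\mu|\leq2|h|$. In both cases, \eqref{tw} yields
\[
|\rho_s(y)|\ll\epsilon/s\,,\qquad|\rho_s(y)-\kappa\psi_s(y)|\ll\epsilon^3/s\,.
\]
Now $\|Y_s\|_{3p}+\|\bar Y_s\|_{3p}\ll\sqrt{ps}$. With \eqref{triv}, this also gives $\|\psi_s(Y_s)-\psi_s(\bar Y_s)\|_p\ll ps^{-5/2}$. The three bounds follow by integration over $s\geq t$. $\square$

\medskip

We use the construction of Subsection \ref{constr} with $n_k=k$ and
\[
u_k=\sum_{j=k+1}^r\xi_j^2\big(\E_k(d_j^2)-1\big)\,,\qquad w_k=\sum_{j\geq1}\delta_j\xi^2_{k+j}\,.
\]
Here $u_k$ is Gordin's corrector \cite{Go} for the squares. It is chosen so that
\[
\E(X_k^2|\G_{k-1})=\xi_k^2\E_{k-1}(d_k^2)+w_k+\E(u_k|\G_{k-1})=\xi_k^2+w_k+u_{k-1}=v_k\,.
\]
Lemma \ref{sg} thus applies conditionally on $\G_{k-1}$, with $a=a_k:=C_1(\xi_k^2+w_k)$ for some $C_1\geq1$. Call $M_k$ the corresponding process. We can write $a_k=\sum_{j\geq0}\pi_jC_2\xi^2_{k+j}$, where $(\pi_j)$ is a probability vector. By convexity, $\E e^{4ca_k}\leq2$ for small $c>0$.

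Fix $n\leq r$ and $p\geq2$. We evaluate \eqref{tele}, with $l=n$, at the $\A$-measurable time
\[
t=V_n+p+\Lambda\,,\qquad\text{where }\Lambda=\max_{0\leq k\leq n}\Big(2a_k+\frac{n-k}2-(V_n-V_k)\Big)\geq2a_n\,.
\]
For small $c$ we have $\E e^{c(1-2\xi_1^2)}\leq1-c/2$. Bounding the maximum by a sum and using the Cauchy--Schwarz inequality, we get $\E e^{c\Lambda}\ll1$. Hence $\|\Lambda\|_p+\|a_0\|_p\ll p$. By the choice of $\Lambda$,
\[
t-T_k\geq p+a_k+(n-k)/2\qquad(1\leq k\leq n)\,.
\]
Put $\omega_k=\sqrt{p/(p+n-k)}$ and $b_k=\omega_k^{-1/4}$. Then $p/(t-T_k)\leq2\omega_k^2$ and $\sum_{k\leq n}\omega_k^{5/2}\ll p$.

Let $\|\cdot\|_{p,\A}$ be the $\LL^p$ norm given $\A$. If $a_k>2b_k$, Lemma \ref{sg} gives $\|D_k(t-T_k)\|_{p,\A}\ll a_k\leq2(a_k-b_k)$. If $a_k\leq2b_k$, it gives
\[
\|(D_k-M_k)(t-T_k)\|_{p,\A}\ll\omega_k^{5/2}\,,\qquad\|M_k(t-T_k)\|^2_{p,\A}\ll\omega_k^{5/2}\,.
\]
By Lemma \ref{mart} and \eqref{rio}, applied given $\A$, the sum of the $M_k(t-T_k)\one_{a_k\leq2b_k}$ has conditional norm $O(p)$. Finally, $W^n(t-V_n+u_n)$ and $W^0(t+u_0)-G_n$ are centered Gaussian given $\G_n$ and $\G_0$ respectively, with variances $O(p+\Lambda+a_0)$. So \eqref{tele} yields
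\[
\|S_n-G_n\|_{p,\A}\ll p+\Lambda+a_0+\Sigma\,,\qquad\text{where }\Sigma=\sum_{k=1}^n(a_k-b_k)_+\,.
\]
By convexity and independence, for small $c$,
\[
\E e^{c\Sigma}\leq\sum_j\pi_j\prod_{k=1}^n\E e^{c(C_2\xi^2_{k+j}-b_k)_+}\leq\prod_{k=1}^n(1+2e^{-cb_k})\leq e^{Cp}\,,
\]
because $e^{-cb_k}\ll\omega_k^{5/2}$. Hence $\|\Sigma\|_p\ll p$, and therefore $\|S_n-G_n\|_p\ll p$. The coupling depends neither on $n$ nor on $p$, so the theorem follows by expanding the exponential. $\square$

\subsection{Proofs of Corollary \ref{C} and Proposition \ref{low}}

\noindent{\bf Proof of Corollary \ref{C}.} By homogeneity, we may use the weights $\xi$ instead of $\theta$. Nazarov's inequality (see \cite{CCK}) concerns a centered Gaussian vector of $\R^r$ whose coordinates have variances at least $v>0$. It states that increasing all the thresholds by $\eta>0$ increases the distribution function by at most $\eta(2+\sqrt{2\log r})/\sqrt v$. Use the coupling of Theorem \ref{T2} with $n_i=im$. The supremum in the corollary is then at most
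\[
\PP_{|\xi}\Big(\max_{i\leq r}|S_{im}-G_{im}|>\eta\Big)+\frac{\eta(2+\sqrt{2\log r})}{\sqrt{m/2}}+\one_{V_m<m/2}\,.
\]
Take $\eta=n^{\varepsilon/2}m^{-1/2}$. The first term has mean $O(rn^{-p\varepsilon/2})$, which is $O(1/n)$ for $p$ large. The last term has mean at most $8/m$. $\square$

\medskip

\noindent{\bf Proof of Proposition \ref{low}.} (a) The variable $(S_{n+m}-S_n)/\sqrt m$ is standard Gaussian, so
\[
\E\cos\frac{G_{n+m}-G_n}{\sqrt m}-\E\cos\frac{S_{n+m}-S_n}{\sqrt m}=\Big(1+\frac1m\Big)^{-m/2}-e^{-1/2}\geq\frac1{20m}\,.
\]
The first assertion follows, since the cosine is $1$-Lipschitz. By the Borel--Cantelli lemmas, $|\xi_kg_k|>\frac12\log k$ infinitely often, whereas $|\xi_kd_k|=O(\sqrt{\log k})$. This gives the second assertion.

(b) Let $\kappa'=-e^{-1/2}\E(d_1^3)/6$. Expanding the characteristic function gives $\E\sin(S_m/\sqrt m)=\kappa'm^{-1/2}+O(1/m)$. Hence $\liminf\E|R_m|\geq|\kappa'|$.

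Next let $n=4^J$ and $\bar R=\max_{k\leq2n}\|R_k\|_2$. For $0\leq k<n$ and $1\leq j\leq J$, put $\zeta_{k,j}=\cos(2^{-j}(G_{k+4^j}-G_k))-e^{-1/2}$. Since the $R_k$ are centered, Taylor's formula for the sine gives
\[
\E\big(\zeta_{k,j}(R_{k+4^j}-R_k)\big)=\kappa'+O\big(2^{-j}(1+\bar R^2)\big)\,.
\]
Two of the centered variables $\zeta$, with indices $j,j'$ and with the same left endpoint or the same right endpoint, have covariance $e^{-1}(\cosh(2^{-|j-j'|})-1)\leq4^{-|j-j'|}$. So any sum of such variables has $\LL^2$ norm $O(\sqrt J)$. Sum the last display over $k$ and $j$, group the terms by endpoint, and divide by $n$. We obtain $J|\kappa'|\ll\bar R\sqrt J+1+\bar R^2$, whence $J\ll1+\bar R^2$. $\square$

\end{document}
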